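# Weighted target set selection on cacti and on graphs of bounded tree-partition-width

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted target set selection (WTSS) problem asks for a cheapest set of nodes whose activation spreads, by a threshold rule, to an entire network. Raghavan and Zhang gave a tight extended formulation of linear size for trees, described the polytope for trees and cycles, and left cacti open. We give a tight extended formulation of linear size for every graph class of bounded tree-partition-width, with no bound on degrees or thresholds. For cacti, we also obtain a complete linear description in the space of the node variables. Its inequalities are generated by an explicit recursion and can be separated with a linear number of arithmetic operations, although facets can have exponentially large coefficients. Finally, we show that the first result is best possible among classes closed under topological minors. Every such class of unbounded tree-partition-width has instances with at most $n$ nodes whose tight formulations need $\Omega(n\log n)$ inequalities.

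**KEYWORDS**

cacti, extended formulations, influence maximization, polytope, social networks, tree-partitions

## 1 | INTRODUCTION

Target set selection, in the form studied by Chen [8], models a marketer who recruits a few early adopters and relies on word of mouth to reach everyone else. The input is a simple connected graph $G=(V,E)$ with $n$ nodes and an integer threshold $1\le g_v\le\deg(v)$ for each node. The nodes of a chosen set $X$ are active from the start. Any other node $v$ becomes active once $g_v$ of its neighbors are active. We call $X$ a *target set* if all nodes eventually become active.

The *weighted* target set selection (WTSS) problem assigns a weight $b_v$ to each node and asks for a target set of minimum weight. Let $\mathcal P(G,g)$ be the convex hull of the incidence vectors $\mathbf x$ of target sets. A linear system is a *tight* extended formulation if its projection onto $\mathbf x$ is $\mathcal P(G,g)$. We write $\operatorname{xc}(G,g)$ for the least number of inequalities in such a system.

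Raghavan and Zhang [17] proved that trees have a tight extended formulation of size $O(n)$. They projected it onto the node variables, separated the resulting inequalities in $O(n^3)$ time, and described the polytope for cycles. They proposed cacti as the next case, noting that it was unclear how to carry over the composition method of Baïou and Barahona [3] for dominating sets.

Several other results concern tree-like graphs. Chiang et al. [9] solved the unweighted problem on block-cactus graphs in linear time. Ben-Zwi et al. [5] gave a dynamic program for bounded treewidth. The method of Martin et al. [16] turns such a program into a formulation of polynomial size, with an exponent that grows with the treewidth. When both the treewidth and the thresholds are bounded, linear size follows from a general theorem of Kolman et al. [14]. These results give neither linear size for unrestricted thresholds nor a description for cacti in the node variables.

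### 1.1 | Our contributions and the plan of the paper

In Section 2, we extend the main theorem of [17] from trees, which have tree-partition-width one, to every fixed tree-partition-width (Theorem 1). In Section 3, we settle the case of cacti. Section 3.1 gives an explicit formulation, and Section 3.2 projects it onto the node variables (Theorem 3). Separation takes $O(n)$ arithmetic operations, which improves the bound of [17] even for trees. In Section 4, we prove that a class closed under topological minors has tight formulations of linear size if and only if its tree-partition-width is bounded (Theorem 4). Section 5 concludes, and two longer proofs appear in the appendices.

## 2 | THE WTSS PROBLEM ON GRAPHS OF BOUNDED TREE-PARTITION-WIDTH

A *tree-partition* of $G$ divides $V$ into nonempty *bags* $V_t$, indexed by the nodes of a tree, so that every edge lies within a bag or joins adjacent bags. Its width is the largest bag size. The *tree-partition-width* of $G$ is the least possible width.

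Graphs with a vertex cover of size $k$ have width at most $k$. Graphs of treewidth $w$ and maximum degree $\Delta$ have width $O(w\Delta)$ [18], and bounded tree-cut width also implies bounded tree-partition-width [7]. If width $k$ is possible, a tree-partition of width $O(k^7)$ can be found in polynomial time [7]. Bodlaender et al. [6] previously used tree-partitions for problems that are hard when parameterized by treewidth.

### 2.1 | Decomposition into star subproblems

We start with the standard description of target sets by orders (compare [1]).

**Lemma 1.** *A set $X$ is a target set if and only if $V$ has a linear order in which every $v\notin X$ has at least $g_v$ earlier neighbors.*

*Proof.* Given a target set, order the nodes by activation time. Given an order, induction along it shows that every node becomes active. ■

Fix a tree-partition of width at most $k$, rooted at $\rho$. Let $U_t$ be the union of $V_t$ and its parent bag, with $U_\rho=V_\rho$. A *state* of $t$ is a pair $\eta=(\sigma,Z)$, where $\sigma$ is a linear order of $U_t$ and $Z\subseteq V_t$ is the set of selected nodes. Its *requirement* $r(\eta)$ is the influence that must still come from the child bags. Thus $r_v(\eta)=0$ for $v\in Z$, and

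$$r_v(\eta)=\max\{0,\ g_v-|\{\text{neighbors of } v \text{ that precede } v \text{ in }\sigma\}|\}\qquad (v\in V_t\setminus Z).$$

Given $\eta$, an *option* for a child $c$ of $t$ is a pair $(\tau,a)$. Here $\tau$ is a linear order of $U_c$ that agrees with $\sigma$ on $V_t$. The *load* $a$ is a nonnegative integer vector indexed by $V_t$, with $a_v$ at most the number of neighbors of $v$ in $V_c$ that precede $v$ in $\tau$. We pad loads and requirements with zeros to length $k$. The star subproblem at $t$ is to pick one option per child so that the loads add up to $r(\eta)$.

Recording partial sums of loads would take too many variables, so we record only their residues. Put

$$K=(2k+1)^k,\qquad L=\operatorname{lcm}(1,2,\dots,k!\,k^k),\qquad M_j=(KL)^{k+1-j}\quad(1\le j\le k+1),$$

and let $\Gamma=\mathbb Z_{M_1}\times\dots\times\mathbb Z_{M_k}$.

**Lemma 2.** *Suppose that one option is picked at random from each of $m$ finite sets, not necessarily independently, and that every option has a load in $\{0,\dots,k\}^k$. Suppose that the total load has mean $r\in\mathbb Z^k$ and always equals $r$ in $\Gamma$. Then some joint distribution with the same $m$ marginals always has total load exactly $r$.*

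*Proof.* See Appendix A. ■

The idea that fixing residues restores convexity in integer programs is known; see Eisenbrand and Rothvoss [11] and Ligthart [15]. Lemma 2 is the form of it that we need.

### 2.2 | A tight extended formulation of linear size

Let $t$ have children $c_1,\dots,c_m$. For each state $\eta$ of $t$, build a network on $\{0,\dots,m\}\times\Gamma$. For each option $(\tau,a)$ of $c_i$ and each $y\in\Gamma$, it has an arc $e$ from $(i-1,y)$ to $(i,y+a)$, with label $(c_i,\tau)$ and load $a(e)=a$. The variable $w_{t,\eta}$ indicates the state of $t$, and $f^{t,\eta}$ is a flow in this network. We call the following model $\mathrm{LP}_{\rm part}$:

$$
\begin{aligned}
\text{Minimize}\quad&\sum_{v\in V}b_vx_v\\
\text{Subject to}\quad&\sum_\eta w_{\rho,\eta}=1,&&&&(1)\\
&x_v=\sum_{(\sigma,Z):\,v\in Z}w_{t,(\sigma,Z)}&&\forall t,\ v\in V_t,&&(2)\\
&f^{t,\eta}\text{ sends }w_{t,\eta}\text{ units from }(0,0)\text{ to }(m,r(\eta))&&\forall t,\eta,&&(3)\\
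&\sum_e a(e)f^{t,\eta}_e=r(\eta)\,w_{t,\eta}&&\forall t,\eta,&&(4)\\
&\sum_Z w_{c,(\tau,Z)}=\sum_\eta\ \sum_{e\text{ labeled }(c,\tau)}f^{t,\eta}_e&&\forall t,\ c\text{ a child of }t,\ \tau,&&(5)\\
&\mathbf w,\mathbf f\ge0.&&&&(6)
\end{aligned}
$$

Constraint (3) enforces the requirement in $\Gamma$, and (4) enforces it on average. Constraint (5) makes a bag and its parent agree on their common order. If $t$ has no children, (3) is omitted and (4) reads $r(\eta)w_{t,\eta}=0$.

**Theorem 1.** *For every graph with a tree-partition of width at most $k$, and for all thresholds, $\mathrm{LP}_{\rm part}$ projects onto $\mathcal P(G,g)$. It has at most $\gamma(k)\,n$ variables and constraints, where $\gamma$ depends only on $k$.*

*Proof.* Each bag has at most $(2k)!\,2^k$ states. Each network has at most $|\Gamma|(2k)!(k+1)^k$ arcs per child. As there are at most $n$ bags, the size bound follows.

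Let $X$ be a target set, with an order from Lemma 1. Restricting the order and $X$ gives a state $\eta$ for each bag. Every $v$ in the bag has at least $r_v(\eta)$ earlier neighbors in the child bags. We can therefore choose loads, consistent with the order, that add up to $r(\eta)$. Sending one unit along each corresponding path gives a feasible solution that projects to $X$.

Conversely, let $(\mathbf x,\mathbf w,\mathbf f)$ be feasible. We draw random states from the root downward. The root receives state $\eta$ with probability $w_{\rho,\eta}$.

Suppose that $t$ has received a state $\eta$ with $w_{t,\eta}>0$. Decomposing the unit flow $f^{t,\eta}/w_{t,\eta}$ into paths gives a random choice of options, which satisfies the hypotheses of Lemma 2 by (3) and (4). Draw the options from the distribution provided by that lemma. If a child $c$ receives the order $\tau$, give it the state $(\tau,Z)$ with probability proportional to $w_{c,(\tau,Z)}$. By (5) and induction, every bag $t$ receives each state $\eta$ with probability $w_{t,\eta}$.

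The chosen orders extend to one order of $V$. Indeed, process the bags from the root downward. When we reach a child $c$ of $t$, the order built so far agrees on $V_t$ with the order $\tau$ of $c$, so we can insert the nodes of $V_c$ consistently with $\tau$.

Let $X$ be the union of the chosen sets $Z$. Every requirement is met, so $X$ is a target set by Lemma 1. By (2), its expected incidence vector is $\mathbf x$. ■

## 3 | THE WTSS PROBLEM ON CACTI

A *cactus* is a connected graph whose blocks are bridges and cycles. It has tree-partition-width at most two: give a root node its own bag, and in each block group the nodes other than the one nearest the root by their distance from the root. Thus Theorem 1 applies. We now give a second formulation, which has exponentially many constraints but can be projected explicitly.

### 3.1 | A tight formulation over nodes and blocks

Let $\mathcal B(v)$ be the set of blocks containing $v$. The *incidences* $(B,v)$ with $B\in\mathcal B(v)$ are the edges of a tree on the nodes and blocks, which we call the *incidence tree*.

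A *demand vector* $(a_{Bv})_{v\in B}$ with entries in $\{0,1,2\}$ is *feasible* if some acyclic orientation of $B$ gives every $v$ in-degree at least $a_{Bv}$. An orientation of $G$ is acyclic exactly when it is acyclic on each block. Hence, by Lemma 1, $X$ is a target set if and only if there are feasible demand vectors with

$$a_{Bv}=0\ \text{ for } v\in X,\qquad \sum_{B\in\mathcal B(v)}a_{Bv}\ge g_v\ \text{ for }v\notin X.\tag{$*$}$$

Let $p_{Bv}$ indicate $a_{Bv}\ge1$, let $q_{Bv}$ indicate $a_{Bv}=2$, and write $z_v=1-x_v$. The model $\mathrm{LP}_{\rm cactus}$ minimizes $\sum_v b_vx_v$ subject to the following constraints. For each incidence,

$$0\le q_{Bv}\le p_{Bv}\le z_v\le1,\qquad s_{Bv}=p_{Bv}+q_{Bv}.\tag{7}$$

For each node $v$,

$$\sum_{B\in\mathcal B(v)}s_{Bv}\ge g_vz_v,\tag{8}$$

$$\sum_{B\in J}q_{Bv}+\sum_{B\in\mathcal B(v)\setminus J}p_{Bv}\ge\frac{g_v+1-|J|}{2}\,z_v\qquad\forall J\subseteq\mathcal B(v),\ |J|\not\equiv g_v \pmod 2.\tag{9}$$

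Within a single block we omit the block index. For each bridge $\{u,v\}$,

$$s_u+s_v\le1,\qquad q_u\le0,\qquad q_v\le0.\tag{10}$$

For each cycle $C$,

$$\sum_{v\in C}s_v\le|C|,\tag{11}$$

$$q_u+q_w+\sum_{v\text{ interior}}(s_v-1)\le1\qquad\text{for every path in $C$ with ends }u\ne w,\tag{12}$$

$$\sum_{v\in J}q_v+\sum_{v\in C\setminus J}p_v\le|C|-\left\lfloor\frac{|J|}2\right\rfloor-1\qquad\forall J\subseteq C,\ |J|\in\{0,3,5,7,\dots\}.\tag{13}$$

We call (8)–(13) the *local inequalities* of the node or block concerned. Constraints (9) and (13) are relatives of Jeroslow's parity inequalities [13]. To see this, write $o=p-q$ and $\bar p=1-p$, and let $W_v$ and $W_C$ be the slacks of (8) and (11). Then (9) is equivalent to

$$\varphi_J:=W_v+\sum_{B\in J}(z_v-o_{Bv})+\sum_{B\notin J}o_{Bv}\ \ge\ z_v.\tag{14}$$

On a cycle we have $W_C=\sum_v(\bar p_v-q_v)$, and so

$$\psi_J:=W_C+\sum_{v\in J}o_v+\sum_{v\notin J}(1-o_v)=|J|-2\sum_{v\in J}q_v+2\sum_{v\notin J}\bar p_v.\tag{15}$$

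Thus (13) says that $\psi_\emptyset\ge2$, and that $\psi_J\ge1$ for odd $|J|\ge3$.

**Theorem 2.** *For every cactus and all thresholds, $\mathrm{LP}_{\rm cactus}$ projects onto $\mathcal P(G,g)$.*

*Proof.* See Appendix B. ■

### 3.2 | Projecting $\mathrm{LP}_{\rm cactus}$ to obtain the polytope on cacti

Each local inequality contains at most one of the three variables $p_e,q_e,s_e$ of an incidence $e$. The next lemma allows us to bound these variables separately, even though they are linked by $s_e=p_e+q_e$.

**Lemma 3.** *Fix $\mathbf x\in[0,1]^V$ and a node or block. For each of its incidences $e=(B,v)$, let $P_e,Q_e,S_e$ be numbers such that both points*

$$(P_e,\ S_e-P_e)\qquad\text{and}\qquad(S_e-Q_e,\ Q_e)$$

*lie in the triangle $\{(p,q):0\le q\le p\le z_v\}$. Suppose that its local inequalities hold with $P_e,Q_e,S_e$ in place of $p_e,q_e,s_e$. Then they also hold, with $s_e=p_e+q_e$, for some choice of points $(p_e,q_e)$ on the segments joining these pairs.*

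*Proof.* On the segments $s_e=S_e$, so (8) and (11) always hold. Start with $q_e=Q_e$ for every $e$. Then (10) and (12) hold as well. We are done unless (9) or (13) fails for some $J$.

In that case, move in a straight line toward the point with $q_e=Q_e$ on $J$ and $p_e=P_e$ outside $J$. That point satisfies the inequality for $J$, so we can stop when this inequality is tight. We show that all other local inequalities then hold.

For a node and an admissible $J'\ne J$, we have $\varphi_J+\varphi_{J'}\ge|J\triangle J'|\,z_v\ge2z_v$. Hence (14) holds for $J'$.

For a cycle, similarly, $\psi_J+\psi_{J'}\ge|J\triangle J'|$. This is at least two if both sets are odd, and at least three if one is empty. Hence all of (13) holds. It remains to check (12), whose left-hand side is $q_u+q_w+\sum_{v\text{ interior}}(q_v-\bar p_v)$.

*Case 1: $J=\emptyset$.* The left-hand side is at most $\sum_{v\in C}q_v\le\sum_{v\in C}\bar p_v=1$.

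*Case 2: $|J|\ge3$.* The move did not change $q$ on $J$, so (12) holds for paths with both ends in $J$. It also holds for longer walks that run around $C$ in one direction and have both ends in $J$. Indeed, one full turn from $u$ to $u$ has left-hand side $q_u+\bar p_u-W_C\le1$, and adding a full turn to any walk adds $-W_C\le0$.

The nodes of $J$ divide $C\setminus J$ into $|J|$ possibly empty gaps. Fix $u'\in J$, and pair the other nodes of $J$ consecutively along the path $C-u'$. For each pair $\{u,w\}$, constraint (12) gives $q_u+q_w-\sum\bar p_v\le1$, where the sum runs over the gap between them. Subtract these inequalities from the equation

$$\sum_{v\in J}q_v-\sum_{v\notin J}\bar p_v=\frac{|J|-1}{2}.$$

It follows that $q_{u'}\ge\sum\bar p_v$, where the sum runs over the two gaps next to $u'$.

Consequently, if a path or walk has an end outside $J$, extending that end to the next node of $J$ does not decrease the left-hand side of (12). Doing so at both ends proves (12). ■

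We now define the inequalities in the node variables. Root the incidence tree at a node of $G$, and process the incidences from the bottom up. For each incidence $e=(B,v)$, define functions $P_e,Q_e,S_e$ of $\mathbf x$, and a list of *tests*, as follows.

1. Take the local inequalities of the lower end of $e$. Replace the variables of every lower incidence $e'$ by $P_{e'},Q_{e'},S_{e'}$.
2. Each resulting inequality that has no variable of $e$ is a test.
3. Each other inequality bounds one of $p_e,q_e,s_e$. These are lower bounds if the lower end of $e$ is $v$, and upper bounds if it is $B$. Let $\hat P,\hat Q,\hat S$ be the strongest bounds. A missing bound is $-\infty$ or $+\infty$, respectively.
4. If the lower end is $v$, set
$$Q_e=\max\{0,\hat Q,\hat S-z_v\},\quad P_e=\max\{Q_e,\hat P,\hat S/2\},\quad S_e=\max\{\hat S,P_e+Q_e\},\tag{16}$$
and add the test $P_e\le z_v$. If the lower end is $B$, set
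$$P_e=\min\{z_v,\hat P,\hat S\},\quad Q_e=\min\{P_e,\hat Q,\hat S/2\},\quad S_e=\min\{\hat S,P_e+Q_e\},\tag{17}$$
and add the test $Q_e\ge0$.

Finally, the local inequalities of the root, after the same substitution, are tests.

By induction, the functions in (16) are convex and piecewise linear, and those in (17) are concave and piecewise linear. Every test therefore says that a maximum of affine functions of $\mathbf x$ is nonpositive. These affine functions are obtained by choosing one term in each maximum and minimum. We call the resulting linear inequalities the *cactus inequalities*.

**Theorem 3.** *For every cactus and all thresholds, $\mathcal P(G,g)$ is described by the cactus inequalities and $0\le\mathbf x\le1$.*

*Proof.* Fix $\mathbf x\in[0,1]^V$. For $e=(B,v)$, let $R_e$ be the convex set of pairs $(p_e,q_e)$ that satisfy (7) and extend to a solution of all constraints below $e$. We prove the following by induction.

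*The set $R_e$ is nonempty exactly when all tests created at or below $e$ hold. In that case, $P_e,Q_e,S_e$ bound $p_e,q_e,s_e$ on $R_e$, in the direction given in Step 3, and $R_e$ contains $(P_e,S_e-P_e)$ and $(S_e-Q_e,Q_e)$.*

If a test below $e$ fails, then $R_e$ is empty by induction. Assume that all these tests hold. Then a pair $(p,q)$ satisfying (7) belongs to $R_e$ exactly when it satisfies the inequalities from Step 1. Necessity holds because the substitution only relaxes the local inequalities. For sufficiency, apply Lemma 3 with the triple $(p,q,p+q)$ at $e$. The segment at $e$ is then a single point, and the segment at each lower incidence $e'$ lies in $R_{e'}$.

So $R_e$ is empty if a test from Step 2 fails. Otherwise, it is the triangle $0\le q\le p\le z_v$ cut by the bounds $\hat P,\hat Q,\hat S$. The bounds in (16) or (17) follow from these constraints, so the test in Step 4 is necessary. If that test holds, then

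$$P_e+Q_e\le S_e\le\min\{2P_e,\ Q_e+z_v\}\quad\text{in (16)},$$

$$\max\{2Q_e,\ P_e\}\le S_e\le P_e+Q_e\quad\text{in (17)}.$$

In both cases the two stated points lie in $R_e$. This completes the induction.

The same argument at the root shows that $\mathbf x$ extends to a solution of $\mathrm{LP}_{\rm cactus}$ exactly when all tests hold. Theorem 2 finishes the proof. ■

**Proposition 1.** *On a cactus, the separation problem for $\mathcal P(G,g)$ can be solved with $O(n)$ arithmetic operations and comparisons.*

*Proof.* Check $0\le\mathbf x\le1$ and evaluate the recursion. At each node or block we need only the three strongest bounds and the most violated test.

For (9) and (13), the best sets $J$ are found in one scan whose state records whether $|J|$ is zero, one, even and positive, or odd and at least three. For (12), list the cycle as $v_0,\dots,v_h$, with $v_0$ nearest the root. There are $2h$ paths that end at $v_0$. The other paths either avoid $v_0$ or pass through it. For each of these two types, prefix sums reduce the search to maximizing $\alpha_i+\beta_j$ over $1\le i<j\le h$, which takes one scan. Since there are $O(n)$ incidences, the total work is $O(n)$.

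Record a term that attains each maximum and minimum. These terms express every computed value as an affine function of $\mathbf x$ and earlier values, with $O(n)$ summands altogether. If a test fails, substitute them in reverse order of computation, collecting coefficients. This gives a violated cactus inequality in $O(n)$ further operations. ■

In the descriptions of [17], coefficients are bounded by the degrees on trees and are zero or one on cycles. Cacti behave differently.

**Proposition 2.** *For every $m\ge2$, there is a cactus with $5m-1$ nodes, maximum degree five, and thresholds at most three, whose polytope has a facet with two coefficients in the ratio $2^{m-1}$.*

*Proof.* Take nodes $v_1,\dots,v_m$ with two leaves each, and attach a third leaf $l$ to $v_1$. For $i<m$, add a triangle $v_iu_iw_i$ and the edge $u_iv_{i+1}$. Give $v_1,\dots,v_{m-1}$ threshold three and all other nodes threshold one. Let $F$ be the face on which only leaves are selected, and let $e_i$ be the sum of $\mathbf x$ over the two original leaves of $v_i$. We claim that

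$$x_l+\sum_{i=1}^m2^{i-1}e_i\ge2^m-1\tag{18}$$

defines a facet of $F$.

Consider a target set in $F$ and an order from Lemma 1. Put $c_0=x_l$ and $c_m=0$. For $0<i<m$, let $c_i$ indicate that $u_i$ precedes $v_{i+1}$. If $c_i=1$, then $v_i$ must come first in its triangle, so its three other neighbors precede it. In any case, $v_i$ needs an earlier neighbor outside its triangle. A leaf that precedes its neighbor must be selected. Hence $c_{i-1}+e_i\ge1+2c_i$ for $1\le i\le m$. Summing with weights $2^{i-1}$ gives (18).

For $0\le j\le m$, select $l$ exactly when $j\ge1$, and take $e_i=2$ for $i<j$, $e_i=0$ for $i=j$, and $e_i=1$ for $i>j$. The nodes $v_i$ with $i<j$ become active from left to right, and those with $i>j$ from right to left. The remaining nodes then follow. These target sets satisfy (18) with equality.

Consider any equation that they all satisfy. The sets with $j=0$ force equal coefficients on the two leaves of each $v_i$. Comparing consecutive values of $j$ then forces the ratios in (18). Selecting all leaves satisfies (18) strictly, which proves the claim.

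Some facet of $\mathcal P(G,g)$ intersects $F$ in this facet, and so has the same coefficient ratios on the leaves. Its inequality is unique up to scaling: $V$ and all sets $V\setminus\{v\}$ are target sets, so the polytope has full dimension. ■

## 4 | THE WTSS PROBLEM ON OTHER GRAPH CLASSES

A class is *closed under topological minors* if it contains every simple graph that has a subdivision occurring as a subgraph of a member. Every minor-closed class has this property.

**Theorem 4.** *Let $\mathcal G$ be closed under topological minors. Let $\operatorname{xc}_{\mathcal G}(n)$ be the maximum of $\operatorname{xc}(G,g)$ over connected $G\in\mathcal G$ with at most $n$ nodes and over all thresholds. If $\mathcal G$ has bounded tree-partition-width, then $\operatorname{xc}_{\mathcal G}(n)=O(n)$. Otherwise, $\operatorname{xc}_{\mathcal G}(n)=\Omega(n\log n)$.*

We adapt the face-counting argument that Goemans [12] used for the permutahedron.

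**Lemma 4.** *Let $\mathcal F$ be the family of target sets in a face of $\mathcal P(G,g)$. Let $Y_1,\dots,Y_h$ be disjoint node sets, and put $e_i=|X\cap Y_i|$ for $X\in\mathcal F$. Suppose that*

1. *$\mathcal F$ is invariant under permutations within each $Y_i$;*
2. *each $e_i$ takes all the values $1,\dots,|Y_i|$ on $\mathcal F$; and*
3. *$\sum_i\binom{e_i+1}2$ agrees on $\mathcal F$ with an affine function $A(\mathbf x)$.*

*Then $\operatorname{xc}(G,g)\ge\sum_i\log_2(|Y_i|!)$.*

*Proof.* Rank the nodes of each $Y_i$ from $1$ to $|Y_i|$. The inequality $\sum_i\sum_{v\in Y_i}\operatorname{rank}(v)x_v\ge A(\mathbf x)$ is valid on the face. It is tight exactly for the sets that meet every $Y_i$ in an initial segment. By the first two conditions, every nonempty initial segment occurs. Different rankings therefore give different nonempty faces.

The preimage of a face in an extended formulation is determined by the inequalities that are tight on it. Hence a formulation with $N$ inequalities yields at most $2^N$ nonempty faces. ■

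Our instances have a set of pairwise nonadjacent *hubs*, and every other node has threshold equal to its degree. In an order from Lemma 1, an unselected non-hub follows all its neighbors. Every target set therefore satisfies

$$x_u+x_v\ge1\quad\text{for adjacent non-hubs }u,v,\tag{19}$$

$$\sum_{v\text{ adjacent to }h}x_v\ge g_h(1-x_h)\quad\text{for every hub }h.\tag{20}$$

These conditions also suffice: put the selected nodes first, the remaining hubs next, and all other nodes last.

*Proof of Theorem 4.* The upper bound is Theorem 1. For the lower bound, we use the theorem of Ding and Oporowski [10]. It states that, for every $m$, every graph of sufficiently large tree-partition-width contains a subdivision of one of the following:

- a *fan*, consisting of an $m$-node path and a node adjacent to all of it;
- a *thick path*, obtained from a path with $m$ edges by replacing each edge with $m$ parallel paths of length two;
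- a *thick star*, obtained in the same way from a star with $m$ edges;
- the $m\times m$ wall.

Thus $\mathcal G$ contains all graphs of one of these types, together with their subgraphs. In each case we construct an instance for every $m$. The first condition of Lemma 4 holds by symmetry in Cases 1–3.

*Case 1: fans.* Take a path $u_1w_1\cdots u_mw_m$ and a hub $h$ of threshold $m$. Join $h$ to every $w_i$ and to a set $Y_1$ of $m$ leaves. Consider the face where $x_h=0$, where $x_{u_i}+x_{w_i}=1$ for all $i$, and where (20) is tight.

By (19), the selected nodes among the $w_i$ are $w_1,\dots,w_j$ for some $j$, and then $e_1=m-j$. Every $j\in\{0,\dots,m\}$ occurs. The incidence vectors of these prefixes are affinely independent, so every function of $j$ is affine on the face. Lemma 4 gives the bound $\log_2(m!)$ with $3m+1$ nodes.

*Case 2: thick paths.* Take hubs $h_1,\dots,h_m$, where $h_i$ has threshold $i$. Let $Y_i$ consist of $i$ nodes adjacent to $h_i$ and, if $i<m$, to $h_{i+1}$. On the face where (20) is tight for every hub,

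$$e_{i-1}+e_i=i(1-x_{h_i}),\qquad e_0=0.$$

If $h_i$ is unselected, then $e_i\ge1$, and so $h_{i+1}$ is unselected. The selected hubs thus form a prefix $h_1,\dots,h_j$. Every $j\in\{0,\dots,m\}$ occurs, and $j$ determines all the $e_i$. The third condition follows as in Case 1.

By induction on $i$, the number $e_i$ takes every value $0,\dots,i$ as $j$ ranges over $0,\dots,i$. Lemma 4 gives $\sum_i\log_2(i!)=\Omega(m^2\log m)$ with $O(m^2)$ nodes.

*Case 3: thick stars.* Take a central hub $c$ of threshold $2m+1$. For $1\le i\le m$, add a hub $h_i$ of threshold $m$, with $m$ leaves and a set $Y_i$ of $m$ common neighbors with $c$. For $1\le j\le m$, add a hub $h'_j$ of degree and threshold $2m+1-j$, whose neighbors are new nodes also adjacent to $c$. Consider the face where $x_c=0$ and (20) is tight for every hub.

On this face, a selected hub has no selected neighbor. An unselected $h'_j$ supplies $2m+1-j\ge m+1$ selected neighbors of $c$, so at most one $h'_j$ is unselected. Pass to the face where exactly one is. Then $\sum_ie_i=j\ge1$, so at least one $h_i$ is unselected. Pass again to the face where exactly one is.

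Now $e_i=j$ for this hub, and all other counts vanish. Every pair $(i,j)$ occurs, with $m-j$ leaves of $h_i$ selected. Moreover,

$$\sum_i\binom{e_i+1}2=\sum_j\binom{j+1}2(1-x_{h'_j}).$$

Lemma 4 gives $m\log_2(m!)$ with $O(m^2)$ nodes.

*Case 4: walls.* Every cubic planar graph is a topological minor of a wall, and hence belongs to $\mathcal G$. When $g_v=\deg(v)$ for all $v$, the target sets are the complements of stable sets. Avis and Tiwary [2, Section 3.4] constructed cubic planar graphs with $O(m^2)$ nodes whose stable set polytopes need $2^{\Omega(\sqrt m)}$ inequalities in every extended formulation. Formulations for the components combine into one for the whole graph, so some component has a bound of the same form. ■

Fans are outerplanar. Thus linear size, which holds for cacti, already fails for outerplanar graphs, and tree-partition-width cannot be replaced by treewidth in Theorem 1.

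## 5 | CONCLUSIONS

We have extended the linear-size formulation of Raghavan and Zhang from trees to all graphs of bounded tree-partition-width. Among classes closed under topological minors, this is exactly the range in which linear size is possible. For cacti, we have described the polytope in the node variables and separated over it with a linear number of arithmetic operations.

Three questions remain. Our constant $\gamma(k)$ is doubly exponential in $k\log k$, and a practical formulation would need a much smaller one. The cactus inequalities include redundant members, and we have not determined which of them define facets. Finally, we do not know whether $O(n\log n)$ inequalities suffice for outerplanar graphs.

## REFERENCES

[1] E. Ackerman, O. Ben-Zwi, and G. Wolfovitz, *Combinatorial model and bounds for target set selection*, Theoret. Comput. Sci. **411** (2010), 4017–4022.

[2] D. Avis and H.R. Tiwary, *On the extension complexity of combinatorial polytopes*, Math. Program. **153** (2015), 95–115; arXiv:1302.2340.

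[3] M. Baïou and F. Barahona, *The dominating set polytope via facility location*, IBM Research Report RC25455, 2014.

[4] F. Barahona and A.R. Mahjoub, *On the cut polytope*, Math. Program. **36** (1986), 157–173.

[5] O. Ben-Zwi, D. Hermelin, D. Lokshtanov, and I. Newman, *Treewidth governs the complexity of target set selection*, Discrete Optim. **8** (2011), 87–96.

[6] H.L. Bodlaender, G. Cornelissen, and M. van der Wegen, *Problems hard for treewidth but easy for stable gonality*, Proceedings of WG 2022.

[7] H.L. Bodlaender, C. Groenland, and H. Jacob, *On the parameterized complexity of computing tree-partitions*, arXiv:2206.11832.

[8] N. Chen, *On the approximability of influence in social networks*, SIAM J. Discrete Math. **23** (2009), 1400–1415.

[9] C.-Y. Chiang, L.-H. Huang, B.-J. Li, J. Wu, and H.-G. Yeh, *Some results on the target set selection problem*, J. Combin. Optim. **25** (2013), 702–715.

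[10] G. Ding and B. Oporowski, *On tree-partitions of graphs*, Discrete Math. **149** (1996), 45–58.

[11] F. Eisenbrand and T. Rothvoss, *A parameterized linear formulation of the integer hull*, arXiv:2501.02347.

[12] M.X. Goemans, *Smallest compact formulation for the permutahedron*, Math. Program. **153** (2015), 5–11.

[13] R.G. Jeroslow, *On defining sets of vertices of the hypercube by linear inequalities*, Discrete Math. **11** (1975), 119–124.

[14] P. Kolman, M. Koutecký, and H.R. Tiwary, *Extension complexity, MSO logic, and treewidth*, Discrete Math. Theor. Comput. Sci. **22** (2020), no. 4.

[15] K. Ligthart, *Value functions of separable convex integer programs are periodically convex*, arXiv:2606.30330.

[16] R.K. Martin, R.L. Rardin, and B.A. Campbell, *Polyhedral characterization of discrete dynamic programming*, Oper. Res. **38** (1990), 127–138.

[17] S. Raghavan and R. Zhang, *Weighted target set selection on trees and cycles*, Networks **77** (2021), 587–609.

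[18] D.R. Wood, *On tree-partition-width*, European J. Combin. **30** (2009), 1245–1253.

## APPENDIX A: PROOF OF LEMMA 2

Both appendices use the following operation. Take two outcomes of a random vector, each of positive probability, and a set $I$ of positions. An *exchange on $I$* moves a small mass $\varepsilon$ from each of them to the two outcomes obtained by swapping their entries in $I$. It preserves the marginal of every position. If it changes two totals $T,T'$ into $T+\delta,T'-\delta$, the variance of the total changes by

$$2\varepsilon\delta\,\bigl(\delta-(T'-T)\bigr).\tag{21}$$

*Proof.* Consider the distributions that have the given marginals and whose total load always equals $r$ in $\Gamma$. They form a nonempty polytope. Choose one that lexicographically minimizes the variances of the $k$ coordinates of the total load. Suppose that some variance is positive, and let $j$ be the first such coordinate.

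Coordinate $j$ has mean $r_j$ and is congruent to $r_j$ modulo $M_j$. Hence it is at most $r_j-M_j$ in one outcome and at least $r_j+M_j$ in another. At each position, subtract the load in the first outcome from the load in the second. The differences lie in $D=\{-k,\dots,k\}^k$, which has $K$ elements.

Let $c\in\mathbb Z_{\ge0}^D$ count how often each difference occurs. The sum of the differences vanishes in the coordinates before $j$ and equals some $h\ge2M_j$ in coordinate $j$. Thus $c/h$ lies in the polyhedron

$$\Bigl\{u\in\mathbb R_{\ge0}^D:\ \sum_{d\in D}u_dd_l=0\ \ (l<j),\quad\sum_{d\in D}u_dd_j=1\Bigr\}.$$

This polyhedron has dimension less than $K$, and its recession directions are nonnegative. By Carathéodory's theorem, it has vertices $u^1,\dots,u^K$, not necessarily distinct, such that

$$c\ge\sum_i\lambda_iu^i,\qquad\lambda\ge0,\qquad\sum_i\lambda_i=h.$$

All subdeterminants of its equations are at most $k!\,k^k$ in absolute value, so each $Lu^i$ is integral.

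We now round down, as in the usual proof that dilated polytopes have the integer decomposition property (compare [15]). Let $\theta=LM_{j+1}$, so that $M_j=K\theta$. Then $\sum_i\lfloor\lambda_i/\theta\rfloor\ge h/\theta-K\ge K$. Choose integers $0\le\mu_i\le\lambda_i/\theta$ with sum $K$, and put $c'=\theta\sum_i\mu_iu^i$. We have $0\le c'\le c$, and all entries of $c'$ are integer multiples of $M_{j+1}$.

Exchange on a set of positions that contains each difference $d$ exactly $c'_d$ times. The coordinates before $j$ do not change. Coordinate $j$ changes by $\pm M_j$, and later coordinates change by multiples of $M_{j+1}$. So the total still equals $r$ in $\Gamma$. By (21), the variance of coordinate $j$ decreases, a contradiction. ■

## APPENDIX B: PROOF OF THEOREM 2

We use the description of the cut polytope of graphs without a $K_5$ minor by the inequalities of their chordless cycles, due to Barahona and Mahjoub [4]. For a wheel, it reads as follows. Arrange at least four binary variables in a cycle. Prescribe a distribution for each consecutive pair, with consistent single marginals, and let $d_i$ be the probability that pair $i$ disagrees. A joint distribution exists if and only if

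$$\sum_{i\in F}(1-d_i)+\sum_{i\notin F}d_i\ge1\qquad\text{for every set $F$ of pairs with $|F|$ odd.}\tag{22}$$

*Proof.* *Validity.* Take a target set and feasible demands satisfying $(*)$. Constraints (7) and (8) are immediate, and (10)–(12) follow by counting edges. If $z_v=0$, then (9) is trivial. If $z_v=1$, then $\varphi_J$ is a nonnegative integer. It vanishes only if the demands add up to $g_v$ and are odd exactly on $J$, which parity excludes.

For odd $|J|$, equation (15) shows that $\psi_J$ is a nonnegative odd integer. An acyclic orientation has a source, so $\psi_\emptyset\ge2$.

*Reduction to nodes and blocks.* Now take any solution of (7)–(13). We construct a distribution at each node and each block in which

$$\Pr[a_{Bv}\ge1]=p_{Bv},\qquad\Pr[a_{Bv}=2]=q_{Bv}.$$

At a block, the demand vector will always be feasible. At a node $v$, condition $(*)$ will always hold, and $v$ will be selected with probability $x_v$.

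The two ends of an incidence then agree on the distribution of $a_{Bv}$. We can therefore sample down the incidence tree, conditioning each time on the one demand already drawn. The result is a random target set with mean $\mathbf x$, which proves the theorem. For a bridge, the required distribution is immediate from (10).

*Nodes.* With probability $x_v$, select $v$ and set its demands to zero. If $z_v>0$, dividing by $z_v$ reduces the remaining task to the case $z_v=1$. Write $g=g_v$.

Among all joint distributions of the demands with the prescribed marginals, choose one that minimizes the variance of their total $T$. Call the set of positions with demand one the *odd set* of an outcome. By (21), any minimizer has two properties.

- Two outcomes have totals differing by at most two. Otherwise, exchange one position where the outcome with the larger total has the larger entry.
- If two totals differ by two, the odd sets coincide. Otherwise, subtracting the smaller outcome from the larger gives an entry $1$, or else entries $-1$ and $2$. Exchanging these positions decreases the variance.

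Suppose that $T<g$ occurs. The mean of $T$ is at least $g$ by (8), so the smallest total is $g-1$ and the largest is $g+1$. All outcomes with these two totals have the same odd set $J$, and $|J|\not\equiv g\pmod 2$.

We claim that the odd set of an outcome with total $g$ differs from $J$ in exactly one position. If not, it differs in at least three. Subtract from this outcome one with total $g-1$. If the difference has an entry $1$, exchange that position. Otherwise it has entries $-1,-1,2$, and we exchange those three positions. In both cases the variance is unchanged, and a new outcome appears with total $g-1$ and an odd set other than $J$. This contradicts the second property for the new minimizer.

Hence the random variable $(T-g)+|\text{odd set}\,\triangle\,J|$ equals $-1$ when $T=g-1$, and equals $1$ otherwise. Its mean is $\varphi_J$, so $\varphi_J<1$, contrary to (14). Therefore $T\ge g$ always.

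*Cycles.* We proceed in three steps, writing $v+1$ for the successor of $v$ on $C$.

First, we split $s_v=\alpha_v+\beta_v$ so that $\alpha_v,\beta_v\ge q_v$ and $\beta_v+\alpha_{v+1}\le1$. This is a transportation problem. Node $v$ distributes $s_v-2q_v$ over its two edges, and edge $uv$ has capacity $1-q_u-q_v$, which is nonnegative by (12).

It suffices to check Hall's condition for $C$ and for sets of consecutive nodes. For $C$, the condition is (11). For consecutive nodes with distinct outside neighbors $u,w$, it is (12). For $C\setminus\{u\}$, it follows from (11) and $2q_u\le s_u$.

Second, arrange binary variables $\dots,A_v,A'_v,A_{v+1},\dots$ in a cycle, where $A_v$ and $A'_v$ have means $\alpha_v$ and $\beta_v$. They indicate that $v$ uses its preceding and following edge, respectively. For each *node pair* $(A_v,A'_v)$, prescribe probability $q_v$ that both equal one. For each *edge pair* $(A'_v,A_{v+1})$, prescribe probability zero. A node pair then disagrees with probability $o_v$, and an edge pair with probability $\beta_v+\alpha_{v+1}$. We verify (22).

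- Suppose that $F$ contains all edge pairs. Let $J$ be the set of nodes whose pairs lie outside $F$. Then $|J|$ is odd, and (22) reads $\psi_J\ge1$. This is (13) if $|J|\ge3$. If $|J|=1$, then $\psi_J\ge\psi_\emptyset-1\ge1$.
- Suppose that $F$ omits an edge pair $(A'_v,A_{v+1})$. The other pairs form a path, so a Markov chain realizes their distributions. This chain satisfies (22), and in it the omitted pair disagrees with probability at most $\beta_v+\alpha_{v+1}$. Raising that term to its prescribed value preserves (22).

Thus a joint distribution exists. The demands $a_v=A_v+A'_v$ have the required marginals, and each outcome is met by some orientation.

Third, we make the outcomes feasible. A demand vector on $C$ is feasible exactly when it has a zero and every maximal zero-free stretch contains at most one 2. Indeed, a stretch of $h$ nodes meets only $h+1$ edges. Conversely, these edges can be directed toward the 2 of the stretch, or toward any of its nodes if it has none. It follows that the all-ones vector is the only infeasible vector that is met by an orientation.

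Among distributions with the required marginals on the feasible vectors and the all-ones vector, choose one that minimizes the probability of the latter. Suppose that this probability is positive. The expected number of zeros is $\sum_v\bar p_v\ge1$, so some outcome has at least two zeros.

Exchange this outcome with the all-ones vector on the interval that starts at one zero and stops just before the next. Both new vectors have a zero and at most one 2 in each zero-free stretch, so both are feasible. This contradicts the choice of the distribution. ■
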